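\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\ep{\hfill $\Box$}
\def\Y{{\cal Y}}
\def\C{{\cal C}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Flow-Level Stability of CSMA under Stationary Ergodic Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study CSMA in a multi-channel wireless network whose users generate sessions, that is, sequences of flows separated by think times. We assume time-scale separation between packets and flows, and that each session stays in one class of links. For Poisson flow arrivals and exponential flow sizes, Bonald and Feuillet showed that the network is stable in the interior of the capacity region. We prove this for every stationary ergodic stream of sessions with finite means, where stability is tightness of the time-average distribution of the number of sessions. For Poisson session arrivals, the network state is ergodic exactly in the interior of the capacity region. If, in addition, session lengths have a finite moment of some order greater than one, the stationary number of sessions has a stretched exponential tail. Mean delays are then finite even when flow sizes have infinite variance. Examples show that the tail need not be exponential and that stability may fail when sessions change class.
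\\

\noindent
{\bf Keywords:} CSMA, flow-level dynamics, user sessions, stationary ergodic input, heavy tails, stability.
\end{abstract}

\section{Introduction}

In IEEE 802.11 networks, stations share the radio channels through CSMA (Carrier Sense Multiple Access), without any coordination. Bonald and Feuillet \cite[Theorem 1]{BF} proved that this costs no capacity in ad-hoc mode. When packet-level dynamics are infinitely fast compared with flow-level dynamics, the number of flows is ergodic for all traffic intensities in the interior of the capacity region. Their theorem requires Poisson flow arrivals and exponential flow sizes. Real flows come in bursts and have heavy-tailed sizes, and the conclusion of \cite{BF} raises the problem of removing both assumptions, in particular for user sessions.

We solve this problem in the same network model, keeping the time-scale separation. A session consists of flows of one class separated by think times. Sessions may arrive according to any stationary ergodic process with finite means, with arbitrary dependence between arrival times, classes, sizes and think times. Theorem \ref{th:main} shows that, in the interior of the capacity region, the long-run fraction of time with more than $n$ sessions vanishes as $n$ grows. For Poisson session arrivals, Theorem \ref{th:poisson} gives convergence to a unique steady state, together with a bound that depends on the traffic only through its means.

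We then ask how congested this steady state is. Under CSMA, a few very large flows can hold back many others for a long time. Nevertheless, for Poisson sessions whose length has a finite moment of order $1+\delta$, Theorem \ref{th:tail} shows that the probability of more than $n$ sessions is $O(\exp(-n^\gamma))$ for some $\gamma>0$. In particular, heavy tails in one class do not destroy the moments of the delay in another.

Section \ref{sec:related} reviews earlier work. Sections \ref{sec:model} and \ref{sec:packet} recall the network model and the throughput of CSMA. The stability results are in section \ref{sec:flow} and the tail bounds in section \ref{sec:tail}. Section \ref{sec:ap} covers access points and shows that sessions cannot be allowed to change class. Section \ref{sec:conc} lists what remains open. The proofs are in the appendix.

\section{Related work}
\label{sec:related}

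Tassiulas and Ephremides \cite{TE} proved that maximum weight scheduling stabilizes a wireless network whenever possible. Jiang and Walrand \cite{JW} and Rajagopalan, Shah and Shin \cite{RSS} obtained the same guarantee for adaptive versions of CSMA with a fixed set of links. The flow-level model is due to Bonald and Feuillet, for one channel in \cite{BF10} and for several in \cite{BF}. We build on their observation that CSMA approximates maximum weight scheduling with logarithmic weights. Lemma \ref{lem:mw} below is an additive form of their Lemmas 1 and 2, obtained by the entropy bound used in \cite{RSS}.

Ghaderi, Ji and Srikant \cite{GJS} proved flow-level stability without time-scale separation, for flow sizes that are bounded or are finite mixtures of geometric variables. Their CSMA algorithm is different: its weights are sublogarithmic and involve the largest queue in the network. Ghaderi, Borst and Whiting \cite{GBW} showed that aggressive queue-based access can be unstable when time scales are not separated. Bouman, Borst and van Leeuwaarden \cite{BBL} studied a slotted analogue of CSMA in continuous space. We know of no earlier result for the algorithm of \cite{BF} on general graphs with general flow sizes.

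The same question has a long history in wired networks. Balanced fairness is insensitive to the structure of Poisson sessions \cite{BP}, but this relies on a product form at flow level that is not available for CSMA. Massouli\'e \cite{Ma} treated proportional fairness with phase-type sizes, and Bramson \cite{Br} treated max-min fairness under moment and regularity conditions. Paganini, Tang, Ferragut and Andrew \cite{PTFA} and Fu and Williams \cite{FW} proved the stability of fluid models of $\alpha$-fair sharing with general sizes. Their Lyapunov function weights the residual work by a power of a number of flows. Ours is a discrete, logarithmic relative of it, applied directly to sample paths. The window constraint of Lemma \ref{lem:path} is borrowed from adversarial queueing theory \cite{AQT}.

Finally, Markakis, Modiano and Tsitsiklis \cite{MMT} showed that, under maximum weight scheduling based on packet backlogs, a light-tailed queue has infinite mean delay if it conflicts with a queue whose input has infinite variance. Corollary \ref{cor} shows that CSMA, which responds to the number of flows, behaves differently.

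\section{Model}
\label{sec:model}

\subsection{Links and schedules}

We use the ad-hoc network of \cite{BF}. There are $J$ channels and $K$ classes of links, and we write $R=JK$. Channel $j$ has a conflict graph $G_j=(V_j,E_j)$, whose vertices are the classes that may use it. Every class may use at least one channel. Each flow in progress has its own link. We denote by $x_k$ the number of class-$k$ flows and put $|x|=\sum_k x_k$.

A schedule is a vector $y\in\{0,1\}^{K\times J}$ such that, for each $j$, the set $\{k:y_{kj}=1\}$ is an independent set of $G_j$. It activates $y_k=\sum_j y_{kj}$ links of class $k$. Let $\Y$ be the set of schedules. Since a link uses one channel at a time, the schedules available in state $x$ form the set
$$
\Y(x)=\{y\in\Y: y_k\le x_k \text{ for all } k\}.
$$

\subsection{Capacity region}

We measure the size of a flow by the time needed to transmit it at the physical rate of its class. All physical rates are then equal to 1, without loss of generality. The capacity region $\C$ is the convex hull of the vectors $(y_1,\ldots,y_K)$, $y\in\Y$. It is contained in $[0,J]^K$, and any non-negative vector dominated by a point of $\C$ belongs to $\C$.

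\section{Packet-level dynamics}
\label{sec:packet}

After each backoff, a class-$k$ link probes channel $j$ with probability $\beta_{kj}$, which is positive exactly when $k\in V_j$. It sends a packet if this creates no conflict. Let $\alpha_k>0$ be its mean packet duration divided by its mean backoff time. By \cite[Proposition 1]{BF}, the stationary distribution of the schedule for fixed $x$ is $\pi(x,y)=w(x,y)/Z(x)$, where
\begin{equation}\label{eq:w}
w(x,y)=\prod_{k}\frac{x_k!}{(x_k-y_k)!}\,\alpha_k^{y_k}\prod_j\beta_{kj}^{y_{kj}},\quad y\in\Y(x),
\end{equation}
and $Z(x)$ is the sum of these weights. The throughput of class $k$ is
$$
\phi_k(x)=\sum_{y\in\Y(x)}y_k\,\pi(x,y).
$$
The links of a class play symmetric roles, so each of them gets the rate $\phi_k(x)/x_k$.

The schedules made of a single class-$k$ link have total weight $\alpha_kx_k$, and $Z(x)=O((1+|x|)^R)$. Hence there is a constant $c_0\in(0,1]$ such that
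\begin{equation}\label{eq:rate}
\frac{\phi_k(x)}{x_k}\ge \frac{c_0}{(1+|x|)^{R}}\quad\text{whenever } x_k>0.
\end{equation}

\section{Flow-level dynamics}
\label{sec:flow}

We assume time-scale separation throughout: when the numbers of flows are given by $x$, each class-$k$ flow is served at rate $\phi_k(x)/x_k$.

\subsection{Traffic characteristics}

Session $i$ has an arrival time $a_i$ and a class $k_i$. It consists of finitely many flows of this class, of positive sizes, separated by think times. Each think time starts when the preceding flow is completed, and the session leaves with its last flow. The \textit{size} $s_i$ of the session is the sum of its flow sizes. Its \textit{length} is $z_i=s_i+\theta_i$, where $\theta_i$ is the sum of its think times.

We assume that the sessions form a stationary ergodic marked point process on the real line, possibly with simultaneous arrivals, such that
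\begin{equation}\label{eq:mean}
\E\sum_{0<a_i\le1}(1+z_i)<\infty.
\end{equation}
The arrival rate, the traffic intensities and the think time intensity are
$$
\lambda=\E\sum_{0<a_i\le1}1,\qquad \rho_k=\E\sum_{0<a_i\le1}s_i\ind{k_i=k},\qquad \bar\theta=\E\sum_{0<a_i\le1}\theta_i.
$$
Classes without traffic are removed, so that $\rho_k>0$ for all $k$.

The network starts at time 0 with an arbitrary finite set of sessions and receives those with $a_i>0$. Its state $\xi(t)$ lists the sessions present, with their classes and their remaining flow sizes and think times. We write $\|\xi\|$ for the number of sessions in state $\xi$ plus their total remaining length. Let $N_k(t)$ be the number of class-$k$ sessions and $N(t)=\sum_kN_k(t)$. Let $X_k(t)$ be the number of class-$k$ flows in progress, so that $I(t)=N(t)-|X(t)|$ sessions are thinking.

\subsection{Stability region}

The process $\xi(t)$ is not Markov in general. We call the network \textit{stable} if, from every initial state,
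\begin{equation}\label{eq:stable}
\lim_{n\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T\ind{N(t)>n}\diff t=0\quad\text{a.s.}
\end{equation}
We show in the appendix that all the offered traffic is then carried:
\begin{equation}\label{eq:carried}
\frac{N(T)}{T}\to0\quad\text{and}\quad\frac1T\int_0^T\phi(X(t))\diff t\to\rho\quad\text{a.s.}
\end{equation}
Thus stability requires $\rho\in\C$. Our main result is the converse, up to the boundary.

\begin{theorem}\label{th:main}
For any stationary ergodic stream of sessions satisfying \eqref{eq:mean}, the network is stable if $\rho$ lies in the interior of the capacity region.
\end{theorem}

For such a vector $\rho$, we fix $\epsilon>0$ such that
\begin{equation}\label{eq:slack}
(\rho_1+3\epsilon,\ldots,\rho_K+3\epsilon)\in\C.
\end{equation}
The proof rests on three lemmas. The first compares CSMA with maximum weight scheduling.

\begin{lemma}\label{lem:mw}
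There is a constant $C_0$, depending only on the conflict graphs and the CSMA parameters, such that for all $x$,
$$
\sum_k\phi_k(x)\log(1+x_k)\ge\max_{y\in\Y}\sum_ky_k\log(1+x_k)-C_0.
$$
\end{lemma}

With general sizes, service does not reduce the number of flows at any definite rate, so we do not use a Lyapunov function of $x$. Instead, we rank the sessions of each class and weight the remaining size of each session by the logarithm of its rank. The second lemma gives the rate at which this weighted work decreases, allowing for some sessions to be left out. Let $p_i$ be the service rate of session $i$, equal to 0 during think times, and let $C_1=C_0+2R$.

\begin{lemma}\label{lem:rank}
Assume \eqref{eq:slack}. In any state, give some of the sessions positive integer ranks $\ell_i$, distinct within each class. Let $H$ be the number of unranked sessions and $q$ their total service rate. Then
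$$
\sum_{i\ \mathrm{ranked}}p_i\log\ell_i\ge\sum_k(\rho_k+3\epsilon)\log(1+N_k)-q\log(1+H)-R\log(1+I)-C_1.
$$
\end{lemma}

The third lemma is deterministic. It splits the traffic into a regular part and an arbitrary remainder, and shows that the congestion time caused by the remainder is at most \emph{linear} in its size. This is why first moments suffice.

\begin{lemma}\label{lem:path}
Assume \eqref{eq:slack} and let $h\ge1$. Suppose that some of the sessions arriving after time 0 are declared regular. Suppose that, in every interval $(t,t+h]$, at most $2\lambda h$ regular sessions arrive and those of class $k$ have total size at most $(\rho_k+\epsilon)h$. Let $S(T)$ be the total size of all other sessions that enter by time $T$, initial sessions included. Then for all $n\ge\max(2,h)$,
$$
\int_0^T\ind{N(t)>n}\diff t\le C\left(S(T)+h^2+\frac1{\log n}\int_0^T\big(\log(2h)+I(t)\big)\diff t\right),
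$$
where $C$ depends only on the network, $\lambda$ and $\epsilon$.
\end{lemma}

Theorem \ref{th:main} follows because, by ergodicity, the remainder has arbitrarily small intensity when $h$ is large.

\subsection{Poisson sessions}

We speak of \textit{Poisson sessions} when the arrival times form a Poisson process and the sessions are i.i.d.\ marks. The class, number of flows, flow sizes and think times of a session may have any joint distribution such that its length $z$ has finite mean. Then $\xi(t)$ is a Markov process. We call it ergodic if it has a stationary distribution to which it converges in total variation from every initial state.

\begin{theorem}\label{th:poisson}
For Poisson sessions, $\xi(t)$ is ergodic if and only if $\rho$ lies in the interior of the capacity region. Under \eqref{eq:slack}, we have in steady state
\begin{equation}\label{eq:log}
\sum_k\E\log(1+N_k)\le\frac{C_1+R\log(1+\bar\theta)}{3\epsilon}.
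\end{equation}
\end{theorem}

Theorem 1 of \cite{BF} corresponds to sessions made of one flow of exponential size. Ergodicity comes from the following estimate, which is used again in the next section.

\begin{lemma}\label{lem:empty}
For Poisson sessions satisfying \eqref{eq:slack}, there are constants $c_2,C_2>0$ such that, for every initial state $\xi$ and all $T\ge C_2(1+\|\xi\|)$,
$$
\int_0^T\P_\xi(N(t)=0)\diff t\ge c_2T.
$$
\end{lemma}

\section{Heavy-tailed traffic}
\label{sec:tail}

The bound \eqref{eq:log} does not show that the mean number of flows is finite. Slightly more than a first moment of the session length gives all moments of $N$.

\begin{theorem}\label{th:tail}
Consider Poisson sessions with $\rho$ in the interior of the capacity region and $\E z^{1+\delta}<\infty$ for some $\delta>0$. There are constants $C,\gamma>0$, depending on the network and the traffic, such that in steady state
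$$
\P(N>n)\le C\exp(-n^\gamma)\quad\text{for all } n\ge0.
$$
\end{theorem}

The proof separates long sessions from short ones. While few long sessions are present, the short ones cannot build up for long, so every session progresses at a reasonable average rate. As long sessions are rare, this in turn keeps their number small. The argument gives a bound over a very long horizon:

\begin{lemma}\label{lem:boot}
Under the assumptions of Theorem \ref{th:tail}, there is a constant $B$ such that, for all large integers $m$, the network started empty satisfies
$$
\P\Big(\sup_{t\le e^m}N(t)>m^B\Big)\le e^{-m}.
$$
\end{lemma}

Lemma \ref{lem:empty} then transfers this bound to the steady state. We deduce a result on the \textit{duration} of a session, from its arrival to its departure.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th:tail}, the mean session duration in steady state is finite. If the length of class-$k$ sessions has a finite moment of order $r$, their duration has finite moments of all orders in $(0,r)$.
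\end{corollary}

The form of the bound in Theorem \ref{th:tail} cannot be improved. The following example shows that the tail need not be exponential and that no exponent $\gamma$ is valid for all networks.

\begin{proposition}\label{prop:star}
Take one channel, $\alpha_k=1$ for all $k$, and a star with $L\ge2$ leaves as conflict graph. Consider Poisson sessions made of one flow, whose size in each class satisfies $\P(s>v)=v^{-\kappa}$ for $v\ge1$, with $\kappa>1$. For any $\rho$ in the interior of the capacity region, there is a constant $C$ such that, in steady state and for all large $n$,
$$
\P(N>n)\ge\exp(-Cn^{1/L}\log n).
$$
\end{proposition}

\section{Access points and relays}
\label{sec:ap}

\subsection{Flow-aware CSMA}

In infrastructure mode, an access point transmits on at most one channel at a time. This adds to the definition of $\Y$ the constraint that the $y_k$ of its downlink classes sum to at most 1. Under flow-aware CSMA, which runs one backoff per flow, the weights are still given by \eqref{eq:w} \cite[section 7.3]{BF}. Our proofs use only two properties of $\Y$: it contains the single-link schedules, and it is closed under switching links off. Both are preserved. Theorems \ref{th:main}--\ref{th:tail} and Corollary \ref{cor} therefore hold for flow-aware CSMA in infrastructure mode.

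\subsection{Sessions that change class}

Suppose now that the successive flows of a session may belong to different classes, and let $\rho_k$ be the intensity of the class-$k$ flows. Theorem \ref{th:main} does not extend to this case.

\begin{proposition}\label{prop:relay}
There is a single-channel network with six classes, fed by a stationary periodic stream of sessions made of two flows of different classes, that is not stable although $\rho$ lies in the interior of the capacity region.
\end{proposition}

In a star, CSMA gives heavily loaded leaves priority over the center. We use two stars to reproduce the instability discovered by Kumar and Seidman \cite{KS} and Rybko and Stolyar \cite{RS}. A file that is stored at a relay and then forwarded is a session of this kind. The example does not cover Poisson arrivals or packet-by-packet relaying.

\section{Conclusion}
\label{sec:conc}

Under time-scale separation, and up to its boundary, the stability region of CSMA is the capacity region for all stationary ergodic traffic with finite means, provided each session stays in one class. For Poisson sessions, a moment of order $1+\delta$ is enough to make all moments of the number of flows finite.

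We do not know whether this extra moment is needed. For non-Poisson sessions we have proved \eqref{eq:stable}, but not convergence to a unique steady state. We have not addressed the conjecture of \cite{BF} on stability without time-scale separation.

\appendix

\section*{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line. By \eqref{eq:rate}, the remaining length of every session decreases at rate at least $c_0(1+n)^{-R}$ while $N\le n$. Hence, for every session $i$ and all real $n\ge0$,
\begin{equation}\label{eq:time}
\int\ind{i\text{ is present at time }t,\ N(t)\le n}\diff t\le\frac{(1+n)^R}{c_0}\,z_i.
\end{equation}
For an initial session, $z_i$ stands for the remaining length at time 0.

\paragraph{Proof of Lemma \ref{lem:mw}}
Put $u(x,y)=\sum_ky_k\log(1+x_k)$. For $y\in\Y(x)$, each of the $y_k\le J$ factors of $x_k!/(x_k-y_k)!$ lies between $(1+x_k)/(J+1)$ and $1+x_k$. Thus $|\log w(x,y)-u(x,y)|\le C$ on $\Y(x)$. Since the entropy of $\pi(x,\cdot)$ is at most $\log|\Y|$,
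$$
\sum_{y\in\Y(x)}\pi(x,y)\log w(x,y)\ge\log Z(x)-\log|\Y|\ge\max_{y\in\Y(x)}\log w(x,y)-\log|\Y|.
$$
It follows that
$$
\sum_k\phi_k(x)\log(1+x_k)=\sum_{y\in\Y(x)}\pi(x,y)u(x,y)\ge\max_{y\in\Y(x)}u(x,y)-C.
$$
Finally, take any $y\in\Y$. Switching off the classes with $x_k<J$ gives a schedule of $\Y(x)$ and lowers $u(x,y)$ by at most $R\log J$.
\ep

\paragraph{Proof of Lemma \ref{lem:rank}}
Consider a class $k$ with $x_k>0$ flows, of which $x'_k$ belong to ranked sessions and $x''_k$ to unranked ones. The ranks are distinct and $v!\ge((1+v)/e)^v$ for every integer $v\ge0$, so
$$
\sum_{i\text{ ranked},\,k_i=k}p_i\log\ell_i\ge\frac{\phi_k(x)}{x_k}\log(x'_k!)\ge\frac{\phi_k(x)}{x_k}\,x'_k\log(1+x'_k)-\phi_k(x).
$$
For $0\le v\le x_k$ we have $v\log\frac{1+x_k}{1+v}\le x_k-v$. Adding these inequalities for $v=x'_k$ and $v=x''_k$ gives
$$
x'_k\log(1+x'_k)\ge x_k\log(1+x_k)-x''_k\log(1+x''_k)-x_k.
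$$
We have $x''_k\le H$, $\sum_k\phi_k(x)x''_k/x_k=q$ and $\sum_k\phi_k(x)\le R$. Summing over the classes, we obtain
$$
\sum_{i\text{ ranked}}p_i\log\ell_i\ge\sum_k\phi_k(x)\log(1+x_k)-q\log(1+H)-2R.
$$
By Lemma \ref{lem:mw} and \eqref{eq:slack}, the sum on the right is at least $\sum_k(\rho_k+3\epsilon)\log(1+x_k)-C_0$. To conclude, use $1+N_k\le(1+x_k)(1+I)$ and $\sum_k(\rho_k+3\epsilon)\le R$.
\ep

\paragraph{Proof of Lemma \ref{lem:path}}
Say that a regular session is \textit{listed} from time $a_i-h$ until its departure. Let $\ell_i(t)$ be its rank in order of arrival among the listed sessions of its class, ties being broken once and for all. Let $r_i(t)$ be its remaining size, equal to $s_i$ before its arrival. Define
$$
F(t)=\sum_{i\text{ listed}}\min\Big(1,\frac{t-a_i+h}{h}\Big)\big(1+r_i(t)\log\ell_i(t)\big).
$$
A newly listed session contributes 0 and changes no other rank, and a departure can only lower ranks. So $F$ is piecewise linear and all its jumps are downward. Outside a locally finite set of times,
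\begin{equation}\label{eq:F}
F'(t)=\frac1h\sum_{\substack{i\text{ regular}\\ t<a_i\le t+h}}\big(1+s_i\log\ell_i(t)\big)-\sum_{\substack{i\text{ regular}\\ \text{and present}}}p_i(t)\log\ell_i(t).
\end{equation}
Let $N'_k$ be the number of regular class-$k$ sessions present. The ranks in class $k$ are at most $N'_k+2\lambda h$, so the first term of \eqref{eq:F} is at most
$$
\sum_k(\rho_k+\epsilon)\log(1+N'_k)+C\log(2h).
$$
Since $N'_k\le F$, we always have
\begin{equation}\label{eq:up}
F'\le R\log(1+F)+C\log(2h).
\end{equation}
Let $q(t)$ be the total service rate of the non-regular sessions. We apply Lemma \ref{lem:rank}, using $N'_k\le N_k$, $H\le N$ and $\sum_k\log(1+N_k)\ge\log(1+N)$. This gives
\begin{equation}\label{eq:down}
F'\le-\epsilon\log(1+N)+RI+C\log(2h)\quad\text{whenever } q\le\epsilon.
\end{equation}

At most $N+2\lambda h$ sessions are listed, each of size at most $Rh$. When $N>n\ge\max(2,h)$, we thus have $F\le CN^3$, and so $\log(n+F)\le C\log(1+N)$. Now let
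$$
\Phi(f)=\int_0^f\frac{\diff v}{\log(n+v)}.
$$
Dividing \eqref{eq:up} and \eqref{eq:down} by $\log(n+F)$, we get
$$
\frac{\mathrm d}{\mathrm dt}\Phi(F)\le-c\,\ind{N>n,\ q\le\epsilon}+R\,\ind{q>\epsilon}+C\,\frac{\log(2h)+I}{\log n}.
$$
The function $\Phi(F)$ is non-negative and has only downward jumps. Its initial value is at most $F(0)/\log2\le Ch^2$. Moreover $\int_0^Tq\diff t\le S(T)$, so the time spent in $[0,T]$ with $q>\epsilon$ is at most $S(T)/\epsilon$. Integrating over $[0,T]$ proves the lemma.
\ep

\paragraph{Proof of Theorem \ref{th:main}}
Fix $h\ge1$. Declare session $i$ regular if at most $2\lambda h$ sessions of the stationary stream arrive in $[a_i-h,a_i]$ and, for each $k$, those of class $k$ have total size at most $(\rho_k+\epsilon)h$. The hypothesis of Lemma \ref{lem:path} holds, as one sees by considering the last regular arrival in $(t,t+h]$. Let
$$
\bar\rho(h)=\E\sum_{0<a_i\le1}s_i\ind{i\text{ is not regular}}.
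$$
By the ergodic theorem in reversed time, almost surely each session is regular for all large $h$. By dominated convergence, $\bar\rho(h)\to0$ as $h\to\infty$.

Regularity is a stationary mark, and we have
\begin{equation}\label{eq:SI}
S(T)\le\|\xi(0)\|+\sum_{0<a_i\le T}s_i\ind{i\text{ is not regular}},\qquad
\int_0^TI\diff t\le\|\xi(0)\|+\sum_{0<a_i\le T}\theta_i.
\end{equation}
Lemma \ref{lem:path} and the ergodic theorem give, almost surely and for all integers $h\ge1$ and $n\ge\max(2,h)$,
$$
\limsup_{T\to\infty}\frac1T\int_0^T\ind{N>n}\diff t\le C\Big(\bar\rho(h)+\frac{\log(2h)+\bar\theta}{\log n}\Big).
$$
The constant $C$ does not depend on $h$ or $n$. Letting $n\to\infty$ and then $h\to\infty$ proves \eqref{eq:stable}.
\ep

\paragraph{Proof that \eqref{eq:stable} implies \eqref{eq:carried}}
Suppose that $N(T)\ge3a\lambda T$ along a sequence $T\to\infty$, for some $a\in(0,1)$. For large $T$, at most $2a\lambda T$ sessions arrive in $[(1-a)T,T]$, so $N\ge a\lambda T$ on this whole interval. This contradicts \eqref{eq:stable}. Hence $N(T)/T\to0$.

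For any $b>0$, the total remaining size at time $T$ is at most
$$
\|\xi(0)\|+bN(T)+\sum_{0<a_i\le T}s_i\ind{s_i>b}.
$$
Dividing by $T$, and letting $T\to\infty$ and then $b\to\infty$, we see that it is $o(T)$. The amount of class-$k$ traffic served by time $T$ is therefore $\rho_kT+o(T)$.
\ep

\paragraph{Proof of Lemma \ref{lem:empty}}
Take expectations in Lemma \ref{lem:path} and \eqref{eq:SI}. Choosing first $h$ and then $n$ large enough, we obtain for all $\xi$ and $T$:
$$
\int_0^T\P_\xi(N(t)>n)\diff t\le\frac T8+C(1+\|\xi\|).
$$
Let $M(t)$ be the largest remaining length of a session at time $t$, equal to 0 if there is none. By \eqref{eq:time}, for any $n$ and $b$,
\begin{equation}\label{eq:M}
\int_0^T\P_\xi(N(t)\le n,\ M(t)>b)\diff t\le\frac{(1+n)^R}{c_0}\big(\|\xi\|+\lambda T\,\E[z\ind{z>b}]\big).
\end{equation}
Choose $b$ so that the coefficient of $T$ is at most $1/8$, and put $t^*=b(1+n)^R/c_0$. Take $C_2$ large and $T\ge C_2(1+\|\xi\|)$. Then the expected time in $[0,T-t^*]$ during which $N\le n$ and $M\le b$ is at least $T/2$. From such a state, the network is empty $t^*$ time units later if no session arrives in between. The lemma follows with $c_2=e^{-\lambda t^*}/2$.
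\ep

\paragraph{Proof of Theorem \ref{th:poisson}}
Assume \eqref{eq:slack} and let $\tau=\inf\{t\ge0:N(t)=0\}$. By Lemma \ref{lem:empty},
\begin{equation}\label{eq:hit}
\P_\xi\big(\tau\le C_2(1+\|\xi\|)\big)\ge c_2\quad\text{for every state }\xi.
\end{equation}
Repeated trials show that $\tau<\infty$ a.s. The process regenerates each time the network becomes empty. The mean cycle length is finite, since otherwise the fraction of time with $N=0$ would tend to 0, against Lemma \ref{lem:empty}. Each cycle begins with an independent exponential period, so its length has a density. A regenerative process with a finite delay, whose cycle length has a density and a finite mean, converges in total variation to its stationary distribution \cite[Chapter VI]{As}. So $\xi(t)$ is ergodic.

To prove \eqref{eq:log}, start empty and rank all sessions present in order of arrival within their class. The non-negative function $\sum_ir_i(t)\log\ell_i(t)$ increases by $s_i\log(1+N_{k_i}(a_i-))$ when session $i$ arrives. It has no other upward jumps and decreases at rate $\sum_ip_i\log\ell_i$. The compensation formula for Poisson processes gives
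$$
\E\int_0^T\sum_ip_i\log\ell_i\diff t\le\E\int_0^T\sum_k\rho_k\log(1+N_k)\diff t<\infty.
$$
Apply Lemma \ref{lem:rank} with $H=0$, and then Jensen's inequality with $\E\int_0^TI\diff t\le\bar\theta T$. We get
$$
\frac{3\epsilon}{T}\int_0^T\sum_k\E\log(1+N_k(t))\diff t\le C_1+R\log(1+\bar\theta).
$$
The bound \eqref{eq:log} follows by Fatou's lemma.

Conversely, suppose that $\xi(t)$ is ergodic. From any state, the network is empty at all large times with positive probability, so the empty state has a stationary probability $\pi_0>0$. The stationary process satisfies \eqref{eq:stable} by the ergodic theorem, and \eqref{eq:carried} gives $\rho=\E\phi(X)$. Thus $\rho/(1-\pi_0)=\E[\phi(X)\mid N>0]$ belongs to $\C$. As all $\rho_k$ are positive, $\rho$ is an interior point of $\C$.
\ep

\paragraph{Proof of Lemma \ref{lem:boot}}
Let $D=m^\Gamma$, where $\Gamma>0$ is chosen at the end. The constants $C$ and $A$ below depend neither on $m$ nor on $\Gamma$. Call session $i$ \textit{long} if $z_i>D$ and \textit{short} otherwise, and let $H(t)$ be the number of long sessions present. Define the stopping time
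$$
\sigma=\min\big(e^m,\ \inf\{t:N(t)>e^m\text{ or }H(t)>m^2\}\big).
$$

\noindent\textit{Step 1: time averages.}
Rank the short sessions present in order of arrival within their class. With $\theta_i(t)$ the remaining think time of session $i$, let
$$
F(t)=\sum_{i\text{ short and present}}\big(r_i(t)\log\ell_i(t)+R\,\theta_i(t)\big).
$$
For $m\ge R$ and $t\le\sigma$, we have $F(t)\le2DmN(t)$. Let $I'$ be the number of short sessions that are thinking. Between jumps, $F'=-\sum_{i\text{ short}}p_i\log\ell_i-RI'$. We apply Lemma \ref{lem:rank}, with $q\le R$ and $\log(1+I)\le\log(1+H)+I'$. For $t<\sigma$, this gives
\begin{equation}\label{eq:drift}
F'\le-\sum_k(\rho_k+3\epsilon)\log(1+N_k)+C\log m.
\end{equation}
Up to time $\sigma$, the only upward jumps of $F$ occur at arrivals, and the jump at $a_i$ is at most
$$
U_i=\big(s_i\log(1+N_{k_i}(a_i-))+R\theta_i\big)\ind{z_i\le D,\ a_i\le\sigma}\le2Dm.
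$$
The compensator of $\sum_{0<a_i\le t}U_i$ has density at most
$$
f(t)=\Big(\sum_k\rho_k\log(1+N_k(t))+R\bar\theta\Big)\ind{t\le\sigma}\le Cm.
$$
Put $\vartheta=\epsilon/(2JDm)$. Since $\epsilon/J\le1$, we have $e^v-1\le(1+\epsilon/J)v$ for $0\le v\le\epsilon/J$. So for each integer $j\ge0$,
$$
\exp\Big(\vartheta\sum_{j<a_i\le t}U_i-\vartheta\Big(1+\frac\epsilon J\Big)\int_j^tf(v)\diff v\Big),\quad t\ge j,
$$
is a supermartingale started at 1. It ever exceeds $e^{m^2}$ with probability at most $e^{-m^2}$. Also, more than $m^2$ sessions arrive in $[j,j+1]$ with probability at most $Ce^{-m^2}$. We work from now on outside the union of these events over $j\le e^m$, which has probability at most $Ce^{m-m^2}$.

Let $0\le t_0\le t_1\le\sigma$. Taking $j=\lfloor t_0\rfloor$ and using $\rho_k\le J$, we get
$$
\sum_{t_0<a_i\le t_1}U_i\le\int_{t_0}^{t_1}\Big(\sum_k(\rho_k+\epsilon)\log(1+N_k)+C\Big)\diff t+CDm^3.
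$$
Combine this with \eqref{eq:drift}, the bound on $F(t_0)$ and $F(t_1)\ge0$. For some constant $A\ge1$,
\begin{equation}\label{eq:avg}
\int_{t_0}^{t_1}\log(1+N)\diff t\le A(t_1-t_0)\log m+ADm^3(1+N(t_0)).
\end{equation}

\noindent\textit{Step 2: the number of sessions.}
Let $t\le t_1\le\sigma$ and $t_0=\sup\{v\le t:1+N(v)\le m^{2A}\}$, which is well defined since $N(0)=0$. Sessions arrive one at a time, so $1+N(t_0)\le2m^{2A}$. On $(t_0,t]$ we have $\log(1+N)>2A\log m$. With $\Delta=2Dm^{2A+3}$, inequality \eqref{eq:avg} yields
\begin{equation}\label{eq:avg2}
A(t-t_0)\log m+\int_t^{t_1}\log(1+N(v))\diff v\le A(t_1-t)\log m+A\Delta.
\end{equation}
Taking $t_1=t$ shows that $t-t_0\le\Delta$. Hence, for large $m$ and all $t\le\sigma$,
\begin{equation}\label{eq:sup}
N(t)\le2m^{2A}+m^2(\Delta+2)\le m^B<e^m,\quad\text{where } B=\Gamma+2A+6.
\end{equation}

\noindent\textit{Step 3: the number of long sessions.}
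Let $i$ be a long session present at some time $t_1\le\sigma$. Suppose that $t_1-a_i\ge\Delta$. By \eqref{eq:avg2} with $t=a_i$, the average of $\log(1+N)$ over $[a_i,t_1]$ is at most $2A\log m$. So $1+N\le m^{4A}$ on at least half of this interval, and \eqref{eq:time} gives $t_1-a_i\le2z_im^{4AR}/c_0$. Since $z_i>D$, we have in all cases, for large $m$,
$$
t_1-a_i\le z_im^{A'},\quad\text{where } A'=4AR+4.
$$
Thus, at any time $t\le\sigma$ in $[j,j+1]$, $H(t)$ is at most the number of long sessions for which $[a_i,a_i+z_im^{A'}]$ meets $[j,j+1]$. This number depends only on the input. It is a Poisson variable with mean at most
$$
\lambda\,\E\big[(1+zm^{A'})\ind{z>D}\big]\le2\lambda m^{A'}D^{-\delta}\,\E z^{1+\delta}.
$$
As $A'$ does not depend on $\Gamma$, we may choose $\Gamma=(A'+1)/\delta$. The mean is then at most 1 for large $m$. Outside a further event of probability at most $Ce^{m-m^2}$, these Poisson variables are at most $m^2$ for all $j\le e^m$, so that $H\le m^2$ on $[0,\sigma]$. Together with \eqref{eq:sup}, this forces $\sigma=e^m$. The lemma follows from \eqref{eq:sup}.
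\ep

\paragraph{Proof of Theorem \ref{th:tail}}
Here $\P$ refers to the stationary process and $m$ is a large integer. Let $g(m)=\P(\tau>e^m)$, which tends to 0 since $\tau$ is a.s.\ finite. Consider the network at time $e^m$. By the strong Markov property at $\tau$ and Lemma \ref{lem:boot},
\begin{equation}\label{eq:g}
\P(N>m^B)\le g(m)+e^{-m}.
\end{equation}

To bound $g$, we first consider an initial state with $\|\xi\|\le e^{m/2}$. Put $t_j=e^{m/2+j\sqrt m}$ for $j\ge0$. Since $\|\xi(t)\|\le\|\xi\|+\sum_{0<a_i\le t}(1+z_i)$, we have $\E_\xi\|\xi(t_j)\|\le Ct_j$. By Markov's inequality, $C_2(1+\|\xi(t_j)\|)$ exceeds $t_{j+1}-t_j$ with probability at most $Ce^{-\sqrt m}$. Using \eqref{eq:hit} at time $t_j$, we get
$$
\P_\xi(\tau>t_{j+1})\le(1-c_2)\P_\xi(\tau>t_j)+Ce^{-\sqrt m}.
$$
After $\lfloor\sqrt m/2\rfloor$ iterations, this gives $\P_\xi(\tau>e^m)\le Ce^{-c\sqrt m}$.

Next we bound the stationary probability that $\|\xi\|>e^{m/2}$. Dividing \eqref{eq:M} by $T$ and letting $T\to\infty$, we obtain $\P(N\le n,\ M>b)\le C(1+n)^Rb^{-\delta}$. Take $n=(2m)^B$ and $b=e^{m/4}$, so that $n(1+b)\le e^{m/2}$. Applying \eqref{eq:g} to $2m$, we find
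$$
\P(\|\xi\|>e^{m/2})\le\P(N>n)+\P(N\le n,\ M>b)\le g(2m)+Ce^{-cm}.
$$

The two estimates together show that $g(m)\le g(2m)+Ce^{-c\sqrt m}$ for all large $m$. We sum this inequality along $m,2m,4m,\ldots$ Since $g$ tends to 0, we get $g(m)\le Ce^{-c\sqrt m}$. By \eqref{eq:g}, the theorem holds for any positive $\gamma<1/(2B)$.
\ep

\paragraph{Proof of Corollary \ref{cor}}
Let $d$ and $z$ be the duration and the length of a typical session in steady state. Little's formula gives $\E d=\E N/\lambda<\infty$. More generally, by Campbell's formula \cite{BB}, the mean time that a session spends in the network while $N>n$ is $\E[N\ind{N>n}]/\lambda$.

For large $b$, define $n$ by $2(1+n)^R=c_0b$. By \eqref{eq:time}, a session with $d>bz$ spends at least half of its duration with $N>n$. Theorem \ref{th:tail} then gives, for some $\gamma'>0$,
$$
\lambda\,\E[d\ind{d>bz}]\le2\,\E[N\ind{N>n}]\le C\exp(-b^{\gamma'}).
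$$
Let $\P_k$ denote the probability given that the session is of class $k$. For $a\in(0,1)$ and large $t$,
$$
\P_k(d>t)\le\P_k(z\ge t^{1-a})+C\,\E[d\ind{d>t^az}]=O(t^{-r(1-a)}).
$$
The result follows because $a$ is arbitrarily small.
\ep

\paragraph{Proof of Proposition \ref{prop:star}}
Number the center 0 and the leaves $1,\ldots,L$, and let $\lambda_k$ be the arrival rate of class $k$. We have $Z(x)=x_0+\prod_{k=1}^L(1+x_k)$, and each center flow is served at rate $1/Z(x)$.

In the stationary network, consider the event that each leaf receives at least $m$ flows of size greater than $m^L$ during $(0,1]$. For large $m$, its probability is at least
$$
\prod_{k=1}^Le^{-\lambda_k}\frac{(\lambda_km^{-\kappa L})^m}{m!}\ge e^{-Cm\log m}.
$$
No flow is served faster than 1, so these flows are all present during $[1,m^L]$. In this interval, each center flow is served at rate at most $m^{-L}$. As sizes are at least 1, all the center flows that arrive in $(1,m^L]$ are still present at time $m^L$. Their number is independent of the above event and exceeds $\lambda_0m^L/2$ with probability at least $1/2$. Thus $\P(N>\lambda_0m^L/2)\ge e^{-Cm\log m}/2$. It remains to take $m=\lceil(2n/\lambda_0)^{1/L}\rceil$.
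\ep

\paragraph{Proof of Proposition \ref{prop:relay}}
The conflict graph consists of two disjoint stars $\mathsf A$ and $\mathsf B$, each with two leaves, and all $\alpha_k$ equal 1. An $\mathsf A$-\textit{pair} consists of two sessions without think times. Each has a first flow of size $1/1000$ at the center of $\mathsf A$ and a second flow of size $3/4$ at a leaf of $\mathsf B$, the two sessions using different leaves. We define $\mathsf B$-pairs symmetrically. One pair of each kind arrives at every point of the integer lattice, shifted by a uniform random phase. The load of a center plus that of an adjacent leaf is $0.752<1$, so $\rho$ is an interior point of $\C$.

We start with pairs only. The two sessions of a pair then progress together, and the two leaves of a star always have the same content. Consider a star with $x$ pairs at its center and $v$ flows at each leaf, and put $Z=2x+(1+v)^2$. Each center flow is served at rate $1/Z$, and each leaf has throughput $v(1+v)/Z$. Call \textit{effort} of the star the throughput of its center plus that of one leaf. It equals $1-(1+v)/Z$, which is at least $1-x^{-1/2}$ when $x\ge1$.

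Let $n$ be large. Suppose that at some time, taken as the origin:
\begin{itemize}
\item[($\ast$)] the center of $\mathsf A$ holds $n$ pairs, and the network holds at most $2n$ $\mathsf A$-pairs and at most $n/100$ $\mathsf B$-pairs.
\end{itemize}
We show that ($\ast$) holds again at some time $t_2\le2n'$, with the stars exchanged and $n$ replaced by some $n'\ge2n$.

Let $W(t)$ be the service that the sessions present at time $t$ still require from the center of $\mathsf A$ and from one given leaf of $\mathsf A$. Then $W(0)\le0.0095n$. Let $t_1$ be the first time at which the center of $\mathsf A$ holds at most $\sqrt n$ pairs. For $t\le t_1$,
$$
0\le W(t)\le0.0095n+0.752(t+1)-(1-n^{-1/4})t.
$$
So $t_1\le n/20$ and $W(t_1)\le n/100$. By time $t_1$, each leaf of $\mathsf B$ has received at least $n-\sqrt n$ new flows and has completed at most $4t_1/3$ of them. It thus holds more than $n/2$ flows.

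Let $t_2$ be the first time after $t_1$ at which each leaf of $\mathsf B$ holds at most $n^{3/4}$ flows. On $[t_1,\min(t_2,7n))$, the center of $\mathsf B$ holds at most $8n$ pairs, so these leaves have throughput $1-o(1)$. Each is offered at most $\frac34(9n+1)$ units of work by time $7n$, whereas $7n-t_1\ge6.95n$. Hence $t_2<7n$. During $[t_1,t_2]$, a flow at the center of $\mathsf B$ therefore receives at most $7n\cdot n^{-3/2}<1/1000$ units of service. So all the $\mathsf B$-pairs that arrive in $(t_1,t_2]$ are still at this center at time $t_2$. In particular, a leaf of $\mathsf A$ provides at most $W(t_1)\le n/100$ units of service during $[t_1,t_2]$.

Let $t'$ be the supremum of the times in $[t_1,t_2]$ at which the center of $\mathsf A$ holds at most $\sqrt n$ pairs. Integrating the effort of $\mathsf A$ over $(t',t_2]$ gives
$$
(1-n^{-1/4})(t_2-t')\le\frac n{100}+\frac{\sqrt n+t_2-t'+2}{500},
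$$
so $t_2-t'\le n/90$. The number of $\mathsf A$-pairs at time $t_2$ is thus at most $\sqrt n+n/90+2+n^{3/4}\le n/80$. Each leaf of $\mathsf B$ has then served in full at least $n+t_2-1-n/80$ flows of size $3/4$ during $[0,t_2]$, which requires $t_2\ge2.9n$.

Let $n'$ be the number of pairs at the center of $\mathsf B$ at time $t_2$. We have $n'\ge t_2-t_1-1\ge\max(2n,t_2/2)$. At that time there are at most $n/100+t_2+1\le2n'$ $\mathsf B$-pairs and at most $n/80\le n'/100$ $\mathsf A$-pairs. This proves the claim.

Now start from a state satisfying ($\ast$) and iterate. Since $n$ at least doubles at each step, a step that ends with $n'$ pairs at a center ends by time $4n'$. Hence $\limsup N(t)/t>0$. The proof that \eqref{eq:stable} implies $N(t)/t\to0$ applies unchanged to these sessions, so the network is not stable.
\ep

\begin{thebibliography}{99}

\bibitem{As} S.~Asmussen. \textit{Applied Probability and Queues}. Springer, 2nd edition, 2003.

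\bibitem{BB} F.~Baccelli and P.~Br\'emaud. \textit{Elements of Queueing Theory}. Springer, 2nd edition, 2003.

\bibitem{BF10} T.~Bonald and M.~Feuillet. On the stability of flow-aware CSMA. \textit{Performance Evaluation}, 67, 2010. arXiv:1003.5068.

\bibitem{BF} T.~Bonald and M.~Feuillet. Performance of CSMA in multi-channel wireless networks. \textit{Queueing Systems}, 72, 2012. arXiv:1011.5317.

\bibitem{BP} T.~Bonald and A.~Prouti\`ere. Insensitive bandwidth sharing in data networks. \textit{Queueing Systems}, 44, 2003.

\bibitem{AQT} A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan and D.~Williamson. Adversarial queuing theory. \textit{Journal of the ACM}, 48, 2001.

\bibitem{BBL} N.~Bouman, S.~Borst and J.~van Leeuwaarden. Stability of random admissible-set scheduling in spatially continuous wireless systems. arXiv:1012.3364, 2010.

\bibitem{Br} M.~Bramson. Network stability under max-min fair bandwidth sharing. \textit{Annals of Applied Probability}, 20:1126--1176, 2010.

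\bibitem{FW} Y.~Fu and R.~J.~Williams. Stability of a subcritical fluid model for fair bandwidth sharing with general file size distributions. \textit{Stochastic Systems}, 10:251--273, 2020.

\bibitem{GBW} J.~Ghaderi, S.~Borst and P.~Whiting. Queue-based random-access algorithms: fluid limits and stability issues. \textit{Stochastic Systems}, 4:81--156, 2014.

\bibitem{GJS} J.~Ghaderi, T.~Ji and R.~Srikant. Flow-level stability of wireless networks: separation of congestion control and packet scheduling. arXiv:1209.5464, 2012.

\bibitem{JW} L.~Jiang and J.~Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. \textit{IEEE/ACM Transactions on Networking}, 18, 2010.

\bibitem{KS} P.~R.~Kumar and T.~I.~Seidman. Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. \textit{IEEE Transactions on Automatic Control}, 35, 1990.

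\bibitem{MMT} M.~Markakis, E.~Modiano and J.~Tsitsiklis. Max-weight scheduling in queueing networks with heavy-tailed traffic. \textit{IEEE/ACM Transactions on Networking}, 22, 2014.

\bibitem{Ma} L.~Massouli\'e. Structural properties of proportional fairness: stability and insensitivity. \textit{Annals of Applied Probability}, 17, 2007.

\bibitem{PTFA} F.~Paganini, A.~Tang, A.~Ferragut and L.~Andrew. Network stability under alpha fair bandwidth allocation with general file size distribution. \textit{IEEE Transactions on Automatic Control}, 57, 2012.

\bibitem{RSS} S.~Rajagopalan, D.~Shah and J.~Shin. Network adiabatic theorem: an efficient randomized protocol for contention resolution. In \textit{ACM SIGMETRICS}, 2009.

\bibitem{RS} A.~Rybko and A.~Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. \textit{Problems of Information Transmission}, 28, 1992.

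\bibitem{TE} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \textit{IEEE Transactions on Automatic Control}, 37, 1992.

\end{thebibliography}

\end{document}
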